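# Exact Vertex Tests for Monomial Parameter Dependence and the Limits of the Slack Variable Approach over Centered Hyper-Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sato checks the positivity of a polynomial over a hyper-rectangle centered at the origin by using Parameter-Dependent Slack Variables (PDSVs). They are chosen so that the resulting matrix inequality contains only the monomials $1,\theta_1^2,\dots,\theta_k^2$, and can therefore be tested exactly at finitely many points. We characterize all sets of monomials that contain $1$ and have this property. The criterion is a system of linear equations in non-negative unknowns, the largest such sets have $3^k$ elements, and recognizing them is NP-complete. We then show that, whichever such set is used, a certificate with size parameter $m$ yields a Schmüdgen certificate of degree $O(m)$, with a constant depending only on $k$. Hence, for a fixed polynomial that is not a Sum-Of-Squares (SOS), all these tests need $m$ to grow at least linearly with the half-width $\delta$ of the cube. Sato's test attains this order for positive polynomials with positive definite leading form. For the Motzkin polynomial, the best lower bound assured by these tests is $1-\Theta(\max\{1,\delta^2/m^2\})$ for $\delta\ge1$ and $m\ge4$, and Sato's test attains this order too.

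## I. INTRODUCTION

Many problems in robust control require a Linear Matrix Inequality (LMI) to hold for all parameters in a hyper-rectangle. The most convenient case is the one in which finitely many parameter values decide the question without loss. The Slack Variable (SV) approach to polynomial positivity [1], [2] is designed to produce this case. Constant SVs give an inequality that is affine in the indeterminates $\theta$. Sato [1] found PDSVs for which it is affine in $\theta_1^2,\dots,\theta_k^2$. He proved that the resulting vertex test is at least as strong as a corresponding SOS test, and that it accepts every positive polynomial when the LMIs are large enough. His computations for the Motzkin polynomial suggest that the necessary size grows with the hyper-rectangle.

This leaves open which other monomials could be admitted without losing the finite test, and how much smaller the LMIs could then be.

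Several sufficient conditions for a finite test are known. The multi-affine case is classical [3]. Averkov, Peters and Sager [4] show that the convex hull of a monomial vector over a box is a polytope for sets that become multi-affine after suitable monomial substitutions, which covers Sato's set. Multi-convexity [5] permits further monomials, but constrains their coefficients. We know of no earlier condition that is both necessary and sufficient.

Lower bounds on the degree of SOS certificates by approximation theory go back to Stengle [6]. For the cube, Baldi and Slot [7] treat Putinar certificates. Blomenhofer *et al.* [8] obtain asymptotically tight bounds, including lower bounds on Schmüdgen certificates for non-SOS forms. After rescaling, the latter concern a form plus a constant on a growing cube, and we claim no novelty for that case of Schmüdgen certificates. These results do not by themselves limit the PDSV approach, because the degree of the PDSVs can be arbitrarily large while the LMI size stays fixed.

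This paper makes three contributions. First, it classifies the sets of monomials that have an exact finite test (Theorems 1 and 2). Second, it bounds the strength of all the resulting PDSV tests by Schmüdgen certificates, independently of the degree of the PDSVs (Theorem 3). Third, it derives lower bounds on the LMI size and shows that Sato's test matches them up to constant factors, for a general class of polynomials and for his own example (Theorems 4 and 5). Methods that subdivide the region, or that remove the parameters by further multipliers, are not covered.

In what follows, $\langle X\rangle=X+X^T$, the symbol $\circ$ denotes the entrywise product, and $\mathbf 1$ is the all-ones vector. We write $\theta^\alpha=\prod_i\theta_i^{\alpha_i}$, with $0^0=1$. For a scalar $t$ and a vector $x$, the vector $t^x$ has entries $t^{x_\alpha}$. The *coordinate degree* of a polynomial is its largest degree in a single indeterminate.

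## II. PRELIMINARIES

This section defines the tests to be studied and recalls what we need from [1].

### A. Problem Definition

Let
$$\Omega=\{\theta\in\mathbb R^k:\ g_i(\theta)=\delta_i^2-\theta_i^2\ge0,\ i=1,\dots,k\},\qquad \delta_i>0 .$$
A *pattern* is a finite set $A\subset\mathbb Z_+^k$ containing $0$. We identify it with the corresponding set of monomials. A symmetric matrix polynomial *has pattern $A$* if it is of the form $G(\theta)=\sum_{\alpha\in A}\theta^\alpha G_\alpha$.

A set $T\subseteq\Omega$ is a *test set* for $A$ if, for every such $G$ of any size, $G\succeq0$ on $T$ implies $G\succeq0$ on $\Omega$. The pattern is *finitely testable* if it has a finite test set. Sato's pattern is $A_{\rm sq}=\{1,\theta_1^2,\dots,\theta_k^2\}$.

Put $\phi(\theta)=(\theta^\alpha)_{\alpha\in A}$ and $K=\operatorname{conv}\phi(\Omega)$. A finite $T$ is a test set exactly when $K=\operatorname{conv}\phi(T)$. Sufficiency follows from linearity, and necessity from separation with a scalar $G$. Thus $A$ is finitely testable if and only if $K$ is a polytope.

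*Problem 1:* Find all finitely testable patterns, and determine how much they can improve the positivity check based on $A_{\rm sq}$.

### B. PDSV Approach

Fix $m\ge1$. Let $\check\theta$ be the vector of monomials $\theta^\beta$, $\beta\in\{0,\dots,m\}^k$, and let $e_\beta$ be the corresponding unit vectors. Unequal degrees $m_i$, as in [1], are covered in our lower bounds by taking $m=\max_i m_i$.

Let $\Psi_i(\theta_i)$ have the columns $\theta_ie_\beta-e_{\beta'}$, where $\beta_i<m$ and $\beta'$ is $\beta$ with its $i$th entry increased by one. Then $\check\theta^T\Psi_i=0$. For $f=\check\theta^T\hat f\check\theta$ with $\hat f$ constant and symmetric, the PDSV condition is
$$G(\theta)=\hat f+\Big\langle\sum_{i=1}^k\Psi_i(\theta_i)M_i(\theta)\Big\rangle\succeq0\quad\text{on }\Omega. \tag{1}$$
This LMI has size $(m+1)^k$.

Let $\mathcal C_m(A)$ be the cone of those $f$ for which (1) holds with polynomial matrices $M_i$, of any degree, such that $G$ has pattern $A$. The test *accepts* $f$ if $f-\varepsilon\in\mathcal C_m(A)$ for some $\varepsilon>0$. This implies $f\in\mathcal C_m(A)$.

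*Lemma 1:* A polynomial $f$ of coordinate degree at most $2m$ lies in $\mathcal C_m(A)$ if and only if $f=\check\theta^TG(\theta)\check\theta$ for some $G$ with pattern $A$ and $G\succeq0$ on $\Omega$.

*Proof:* Necessity follows from $\check\theta^T\Psi_i=0$. Conversely, put $D=G-\hat f$, $E=e_0\check\theta^T$ and $\Pi=I-E$. Since $EDE^T=0$, we have $D=\langle\Pi D(\Pi/2+E)^T\rangle$. By induction on $|\beta|$, each column $e_\beta-\theta^\beta e_0$ of $\Pi$ is a polynomial combination of columns of the $\Psi_i$. Hence $G$ has the form (1). ■

For $m\ge2$, let $\mathcal C^{\rm S}_m\subseteq\mathcal C_m(A_{\rm sq})$ be the cone given by the particular PDSVs of [1, Theorem 1]. We call the associated test *Sato's test*.

*Lemma 2 (Remark 4 and Theorem 2 in [1]):* Suppose $f=\sigma_0+\sum_ig_i\sigma_i$ with SOS polynomials $\sigma_i$. If $\sigma_0$ has coordinate degree at most $2m$ and $\sigma_1,\dots,\sigma_k$ have coordinate degree at most $m$, then $f\in\mathcal C^{\rm S}_m$.

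Let $\mathcal T_d$ be the cone of Schmüdgen certificates [9]
$$\sum_{I\subseteq\{1,\dots,k\}}\sigma_I\prod_{i\in I}g_i ,$$
where each $\sigma_I$ is SOS and each summand has coordinate degree at most $2d$.

We also use the Markov–Lukács theorem [10]. Let $p$ be non-negative on $[a,b]$. If $\deg p\le2\nu$, then $p=\sigma+(t-a)(b-t)\sigma'$. If $\deg p\le2\nu+1$, then $p=(t-a)\sigma+(b-t)\sigma'$. In each case $\sigma,\sigma'$ are SOS and both summands obey the stated degree bound.

Rescaling the indeterminates preserves patterns and degrees. We therefore take $\delta_i=1$ except where the width of $\Omega$ is under study.

## III. MAIN RESULTS

We first classify the finitely testable patterns. We then compare the resulting tests with SOS certificates, and finally bound the LMI size that they need.

### A. Finitely Testable Patterns

Define
$$\Gamma=\{-1,0,1\}^k,\qquad L=\operatorname{cone}\{\mathbf 1-\phi(s):s\in\Gamma\},\qquad a_i=(\alpha_i)_{\alpha\in A}.$$
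The vector $a_i$ lists the exponents of $\theta_i$. Every $x\in L$ is non-negative and has $x_0=0$.

*Theorem 1:* The following are equivalent.

(i) $A$ is finitely testable.

(ii) $\Gamma$ is a test set for $A$.

(iii) $a_1,\dots,a_k\in L$. That is, there are numbers $w_{i,s}\ge0$ such that
$$\alpha_i=\sum_{s\in\Gamma}w_{i,s}(1-s^\alpha)\qquad(\alpha\in A,\ i=1,\dots,k). \tag{2}$$

*Proof:* Put $K_\Gamma=\operatorname{conv}\phi(\Gamma)$. Clearly (ii) implies (i).

(i)⇒(ii). Let $q=\phi(\theta)$ be a vertex of the polytope $K$, and suppose $0<|\theta_i|<1$. The curve $t^{a_i}\circ q$ lies in $K$ for $t$ on both sides of $1$. So both $a_i\circ q$ and its negative lie in the tangent cone of $K$ at $q$. This cone is pointed, whence $a_i\circ q=0$.

Thus every monomial of $A$ that contains $\theta_i$ vanishes at $\theta$, and replacing $\theta_i$ by $0$ does not change $q$. Repeating this for the other coordinates gives $q\in\phi(\Gamma)$.

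(ii)⇒(iii). For $0<t<1$ we have $t^{a_i}\in K=K_\Gamma$, so $(\mathbf 1-t^{a_i})/(1-t)\in L$. The cone $L$ is closed, and the limit as $t\to1$ is $a_i$.

(iii)⇒(ii). Since $\phi(s)\circ\phi(s')=\phi(s\circ s')$, the polytope $K_\Gamma$ is closed under $\circ$. It also contains $\mathbf 1$. Any $x\in L$ can be written as $w(\mathbf 1-b)$ with $w\ge0$ and $b\in K_\Gamma$. For $0<t\le1$ and $\rho=-w\ln t$,
$$t^x=\exp(-\rho)\sum_{j\ge0}\frac{\rho^j}{j!}\,b^{\circ j}\in K_\Gamma , \tag{3}$$
because the coefficients are non-negative and sum to one. If no coordinate of $\theta\in\Omega$ is zero, it follows that
$$\phi(\theta)=\phi(\operatorname{sign}\theta)\circ|\theta_1|^{a_1}\circ\cdots\circ|\theta_k|^{a_k}\in K_\Gamma .$$
Continuity gives the same for all $\theta\in\Omega$. ■

*Remark 1:* Formula (3) is the compound Poisson formula that underlies Schoenberg's theorem for semigroups [11].

*Corollary 1:* (a) A finitely testable pattern has at most $3^k$ monomials. The pattern $\{0,2,3\}^k\supset A_{\rm sq}$ is finitely testable and attains this bound.

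(b) A pattern of total degree at most two is finitely testable if and only if, whenever it contains $\theta_i^2$, no other monomial in it involves $\theta_i$. In particular, $A_{\rm sq}$ is maximal among such patterns.

*Proof:* Let $z^i$ and $n^i$ be the points of $\Gamma$ with $i$th entry $0$ and $-1$, respectively, and all other entries $1$.

(a) By (ii), a scalar polynomial with pattern $A$ that vanishes on $\Gamma$ vanishes on $\Omega$. Hence the monomials of $A$ are linearly independent on $\Gamma$, and $|A|\le3^k$. For $\{0,2,3\}^k$ we have $a_i=2(\mathbf 1-\phi(z^i))+\frac12(\mathbf 1-\phi(n^i))$.

(b) Under the stated condition, $a_i$ is a non-negative multiple of $\mathbf 1-\phi(z^i)$. Otherwise $A$ contains some $\theta_i^2$ and some $\theta^\alpha$ with $\alpha_i=1$. Then $\theta_i^2-\theta^\alpha$ is non-negative on $\Gamma$, but negative when $\theta_i=1/2$ and the other coordinates are $1$. ■

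*Remark 2:* Theorem 1 extends to any box $\prod_i[l_i,u_i]$ containing the origin. Take $\Gamma=\prod_i\{l_i,0,u_i\}$, and replace (iii) by
$$-a_i\circ\phi(s)\in\operatorname{cone}\{\phi(s')-\phi(s):s'\in\Gamma\}\quad\text{for all } i \text{ and all } s\in\Gamma .$$
The proofs of (i)⇒(ii) and (ii)⇒(iii) carry over, the latter being applied at each $s$. For the converse, let $\Phi$ have the columns $\phi(s)$. The condition says that $-\operatorname{diag}(a_i)\Phi=\Phi Q_i$, where $Q_i$ has non-negative off-diagonal entries and zero column sums. Then $\operatorname{diag}(t^{a_i})\Phi=\Phi\exp(-Q_i\ln t)$, and the last factor is column-stochastic for $0<t\le1$. So $K_\Gamma$ is invariant under shrinking a coordinate, which gives (ii).

System (2) has exponentially many unknowns. The next theorem shows that no criterion can be checked in polynomial time unless P = NP.

*Theorem 2:* Deciding whether a pattern, given as a list of exponent vectors, is finitely testable is NP-complete. This holds even if all exponents belong to $\{0,2,4,6\}$.

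*Proof:* By Carathéodory's theorem, at most $|A|$ points of $\Gamma$ are needed in (2) for each $i$. Given those points, feasibility is a linear program of polynomial size. So the problem is in NP.

We reduce from 3-colorability [12]. Given a graph on $n$ vertices, form a graph $H$ on the $3n$ pairs (vertex, color). Two pairs are adjacent if they have the same vertex, or if they have the same color and adjacent vertices. Independent sets of $H$ have at most $n$ elements, and those with $n$ elements are the proper 3-colorings.

Use an indeterminate $\theta_j$ for each vertex of $H$ and one more indeterminate $t$. Take the pattern
$$1,\qquad t^2\theta_j^2\ \ (j\in V(H)),\qquad t^4\theta_j^2\theta_l^2\ \ (jl\in E(H)),\qquad t^6\prod_j\theta_j^2 .$$
Each $\theta_j$ has only one non-zero exponent, so (2) is solvable for it.

The vector $\phi(s)$ depends only on $Z=\{j:s_j=0\}$, where a point with $t=0$ is counted as $Z=V(H)$. After division by two, (2) for $t$ asks for weights $w_Z\ge0$ with
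$$\sum_{Z\ni j}w_Z=1,\qquad\sum_{Z\cap\{j,l\}\ne\emptyset}w_Z=2\ \ (jl\in E(H)),\qquad\sum_{Z\ne\emptyset}w_Z=3 .$$
The first two conditions force every $Z$ of positive weight to be independent. Since $\sum_Zw_Z|Z|=3n$, the third forces one such $Z$ to have $n$ elements. Conversely, a proper coloring and its two cyclic color shifts, each with weight one, solve the system. ■

### B. Connection to SOS Approach

Lemma 2 turns SOS certificates into PDSV certificates. The following converse holds for all finitely testable patterns at once.

*Theorem 3:* For each $k$ there is an integer $c_k$ such that, for every finitely testable $A\subset\mathbb Z_+^k$ and every $m\ge1$,
$$\mathcal C_m(A)\subseteq\mathcal T_{c_km}\subseteq\mathcal C_{c_km}(\{0,2\}^k).$$

The constant does not depend on the exponents in $A$. Up to this factor in $m$, the single pattern $\{0,2\}^k$ is therefore as strong as all the others. It is tested at the same $2^k$ points as $A_{\rm sq}$.

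The weights in (3) involve logarithms, so the proof needs a polynomial substitute for them. The main step below is the Riesz interpolation property of polynomials on an interval, which we do not claim as new.

*Lemma 3:* Let $c(t)$ be a polynomial curve with $c(t)\in\operatorname{cone}\{q_1,\dots,q_N\}$ for $t\in[-1,1]$. Then $c=\sum_j\mu_jq_j$ for some polynomials $\mu_j$ that are non-negative on $[-1,1]$.

*Proof:* The case $N=0$ is trivial. By induction, it suffices to find a polynomial $\mu\ge0$ such that $c-\mu q_N$ lies in $\operatorname{cone}\{q_1,\dots,q_{N-1}\}$ on $[-1,1]$.

Describe that cone by finitely many linear inequalities. The conditions on $\mu$ become finitely many polynomial bounds $p_a\le\mu\le\bar p_b$, which are consistent at each $t$. If there is no upper bound, take a large constant. If $p_a=\bar p_b$ identically for some pair, take that polynomial.

Otherwise the set $Z\subset[-1,1]$ on which $\max_ap_a=\min_b\bar p_b$ is finite. Near $z\in Z$, each difference $\bar p_b-p_a$ equals $(\kappa+o(1))|t-z|^\nu$ on $[-1,1]$, with $\kappa>0$. Choose a pair with the largest $\nu$ and, among those, the smallest $\kappa$. Call its difference $D_z$ and its mean $\mu_z$. Every difference is at least $(1-o(1))D_z$ near $z$.

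By Hermite interpolation, choose a polynomial $\mu_0$ with $\mu_0-\mu_z=o(D_z)$ at every $z\in Z$. Near $z$, all of $\mu_0-p_a$ and $\bar p_b-\mu_0$ are then at least $D_z/4$. Let $W=\prod_{z\in Z}(t-z)^{2l}$, with $l$ so large that $W=o(D_z)$ at every $z$. Off $Z$, the functions
$$h_-=\frac{\max_ap_a-\mu_0}{W},\qquad h_+=\frac{\min_b\bar p_b-\mu_0}{W}$$
are continuous and satisfy $h_-<h_+$. At $Z$ they tend to $-\infty$ and $+\infty$, respectively.

Hence $\arctan h_\pm$ extend continuously to $[-1,1]$ with a positive gap, and $\tan\frac12(\arctan h_-+\arctan h_+)$ is continuous there. A sufficiently close polynomial approximation $h$ satisfies $h_-<h<h_+$. Take $\mu=\mu_0+Wh$. ■

*Proof of Theorem 3:* For the second inclusion, let $P_I\succeq0$ be a Gram matrix of $\sigma_I$, and apply Lemma 1 with $G=\sum_IP_I\prod_{i\in I}g_i$. We prove the first inclusion in three steps.

*Step 1: finitely many cones.* Replace each exponent by $0$, $1$ or $2$ according as it is zero, odd, or positive and even. This preserves the values of the monomials on $\Gamma$. It is injective on $A$ by the proof of Corollary 1(a). Index the coordinates by the resulting subset of $\{0,1,2\}^k$. The vectors $\phi(s)$, the polytope $K=K_\Gamma$ and the cone $L$ depend only on that subset.

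Fix $i$ and write $a=a_i$. By Theorem 1, $a$ belongs to the rational polyhedral cone
$$L'=\{x\in L:\ x_\alpha\le x_\beta\text{ whenever }a_\alpha\le a_\beta\}.$$
For given $k$, only finitely many such cones occur. For each of them, fix generators $h_1,\dots,h_J$ with even integer entries.

*Step 2: reducing the exponents.* Write $a=\sum_j\lambda_jh_j$ with $\lambda_j\ge0$, and define
$$r=a-\sum_j\lfloor\lambda_j\rfloor h_j,\qquad a'=r+\sum_{j:\,\lambda_j\le m}\lfloor\lambda_j\rfloor h_j. \tag{4}$$
The vector $r$ is integral, lies in $L$, and is congruent to $a$ modulo $2$. It is bounded in terms of $k$ alone.

Suppose $0\le a_\beta-a_\alpha\le2m$. In
$$a_\beta-a_\alpha=\sum_j\lambda_j(h_{j,\beta}-h_{j,\alpha}),$$
every bracket is a non-negative even integer. The bracket must therefore vanish when $\lambda_j>m$. Consequently
$$a'_\beta-a_\beta=a'_\alpha-a_\alpha\quad\text{whenever }|a_\beta-a_\alpha|\le2m. \tag{5}$$
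Denote by $a_i'$ the vector obtained from $a_i$ in this way.

Now let $f\in\mathcal C_m(A)$. Then $f=\sum_\alpha\theta^\alpha f_\alpha$, where $f_\alpha=\check\theta^TG_\alpha\check\theta$ and $G\succeq0$ on $\Omega$. We claim that
$$f=\sum_{\alpha\in A}f_\alpha\prod_{i=1}^k\theta_i^{a'_{i,\alpha}}. \tag{6}$$

To see this, absorb $-f$ into the term $\alpha=0$. The original identity becomes $\sum_\alpha\theta_1^{a_{1,\alpha}}\tilde f_\alpha=0$, with each $\tilde f_\alpha$ of degree at most $2m$ in $\theta_1$. Sort the numbers $a_{1,\alpha}$ and cut them into groups at every gap larger than $2m$. Different groups involve disjoint sets of powers of $\theta_1$, so each group sums to zero.

By (5), passing from $a_1$ to $a_1'$ multiplies each group by a single integer power of $\theta_1$. That power is $1$ for the group containing $\alpha=0$. So the identity persists. Treating the other indeterminates in turn proves (6).

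*Step 3: polynomial weights.* The curves $t^{h_j}$ and $t^r$ lie in $K$ for $0<t\le1$ by (3). They also do so for $-1\le t<0$, because
$$t^{h_j}=|t|^{h_j},\qquad t^r=|t|^r\circ(-1)^{a_i},\qquad (-1)^{a_i}\in\phi(\Gamma).$$
The value $t=0$ follows by continuity.

Lemma 3 expresses each of these curves through the vectors $\phi(s)$ with non-negative polynomial weights. For given $k$, only finitely many curves and families $(\phi(s))_{s\in\Gamma}$ occur. The degrees of the weights are therefore bounded in terms of $k$.

By (4), $t^{a_i'}$ is an entrywise product of at most $1+Jm$ such curves. Multiplying their representations gives
$$t^{a_i'}=\sum_{s\in\Gamma}\mu_{i,s}(t)\phi(s),$$
where $\mu_{i,s}\ge0$ on $[-1,1]$ and $\deg\mu_{i,s}\le2b_km$ for an integer $b_k$ depending only on $k$. Substitution in (6) yields
$$f=\sum_{s^1,\dots,s^k\in\Gamma}\Big(\prod_{i=1}^k\mu_{i,s^i}(\theta_i)\Big)\,\check\theta^TG(s^1\circ\cdots\circ s^k)\check\theta .$$
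The last factor is SOS. Applying the Markov–Lukács theorem to each $\mu_{i,s}$ shows that $f\in\mathcal T_{(b_k+1)m}$. ■

*Remark 3:* The restriction to monomial patterns is necessary. An LMI that depends on $\theta$ only through $1$ and $f(\theta)$ is decided at a minimizer and a maximizer of $f$. With $G=f(\theta)e_0e_0^T$, this would certify every $f$ that is non-negative on $\Omega$.

### C. Necessary Size of the LMIs

Theorem 3 of [1] guarantees that some $m$ suffices. We now determine how $m$ depends on the region.

*Theorem 4:* Let $f$ be a fixed polynomial and $\Omega=[-\delta,\delta]^k$.

(a) If $f$ is not SOS, there is $c>0$, depending only on $f$, such that $f\in\mathcal C_m(A)$ implies $m\ge c\delta$ for every finitely testable $A$. The pattern may depend on $\delta$ and $m$.

(b) If $f>0$ on $\mathbb R^k$ and its highest-degree homogeneous part is positive definite, there is $C$, depending only on $f$, such that Sato's test accepts $f$ whenever $\delta\ge1$ and $m\ge C\delta$.

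The proof uses a standard weighted form of Bernstein's inequality.

*Lemma 4:* Let $Q:\mathbb R^k\to\mathbb R^N$ be a finite sum of terms $b\exp(\mathrm i\,\xi^Tu)$ with $b\in\mathbb C^N$ and $\|\xi\|_\infty\le\tau$. Suppose $\|Q(u)\|\le B_0+B_1\|u\|^\nu$ on $\mathbb R^k$. Then its Taylor coefficients at $0$ satisfy
$$\|Q_\beta\|\le C\tau^{|\beta|}(B_0+B_1\tau^{-\nu}),$$
where $C$ depends only on $k$, $\nu$ and $\beta$.

*Proof:* Choose a Schwartz function $\kappa$ with $\int\kappa(u)\exp(\mathrm i\,\xi^Tu)\,du=(\mathrm i\xi)^\beta/\beta!$ for $\|\xi\|_\infty\le1$. Then $Q_\beta=\tau^{|\beta|}\int\kappa(u)Q(u/\tau)\,du$, and the bound follows. ■

*Proof of Theorem 4:* (a) By Theorem 3, $f\in\mathcal T_d$ with $d=c_km$. Substitute $\theta_i(u)=\delta\sin(u_i/\delta)$. Then $g_i=(\delta\cos(u_i/\delta))^2$, so the certificate becomes
$$f(\theta(u))=\|Q(u)\|^2\qquad(u\in\mathbb R^k), \tag{7}$$
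where the frequencies of $Q$ are bounded by $\tau=d/\delta$. Let $\deg f\le2\nu$. Since $|\theta_i(u)|\le|u_i|$, we have $\|Q(u)\|\le B(1+\|u\|^\nu)$ with $B$ depending only on $f$.

If (a) were false, there would be a sequence of certificates with $\tau\to0$, and hence $\delta\to\infty$. Lemma 4 with frequency bound $1$ shows that the $Q_\beta$ with $|\beta|\le2\nu$ stay bounded. With frequency bound $\tau$, it shows that $\|Q_\beta\|\to0$ for $\nu<|\beta|\le2\nu$.

Let $P$ be the Taylor polynomial of $Q$ of degree $\nu$. Up to order $2\nu$, the coefficients of $\|Q\|^2-\|P\|^2$ tend to zero, and those of $\|Q\|^2$ tend to those of $f$. Thus $\|P\|^2\to f$. The cone of SOS polynomials of degree at most $2\nu$ is closed, so $f$ is SOS, a contradiction.

(b) Choose $\varepsilon>0$ so that $f_\varepsilon=f-\varepsilon$ satisfies the same hypotheses. Its homogenization $F(\theta_0,\theta)$ is positive definite. Reznick's theorem [13] states that a positive definite form becomes SOS when multiplied by any sufficiently high power of the sum of the squares of its variables. Apply it to $F(\theta_0,\theta)$ and $F(\theta_0/\sqrt2,\theta)$. With $X=\|\theta\|^2$, we obtain $N$ such that
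$$(1+X)^Nf_\varepsilon\quad\text{and}\quad(2+X)^Nf_\varepsilon\quad\text{are SOS.} \tag{8}$$

We combine these by a non-negative Bézout identity, as in local–global arguments [14], while controlling its degree. Let $R=\sqrt k\,\delta\ge1$, let $n$ be the least odd integer with $n\ge3R$, and put $\tau=n/R$. The function
$$S(X)=\frac{\sin\big(n\arcsin(\sqrt X/R)\big)}{\sqrt X}$$
is a polynomial of degree $(n-1)/2$. On $[0,R^2]$ it satisfies $S^2\le\tau^2$ and $XS^2\le1$. Moreover, since $R\ge1$ and $\tau\ge3$,
$$S(-1)^2=\sinh^2\big(n\operatorname{arsinh}(1/R)\big)\ge\sinh^2(0.88\tau)\ge2\tau^2+1 .$$
Therefore
$$w=\frac{S^2}{S(-1)^2},\qquad v=\frac{1-(2+X)w}{1+X}$$
are polynomials that are non-negative on $[0,R^2]$.

Raising $v(1+X)+w(2+X)=1$ to the power $2N-1$ gives
$$V(X)(1+X)^N+W(X)(2+X)^N=1,$$
with $V,W\ge0$ on $[0,R^2]$ and of degree at most $2Nn$. Write each of $V,W$ as $X\sigma+(R^2-X)\sigma'$, and multiply the identity by $f_\varepsilon$. Here $X$ is SOS in $\theta$, and $R^2-X=\sum_ig_i$. By (8), we obtain $f_\varepsilon=\sigma_0+\sum_ig_i\sigma_i$ with SOS polynomials of degree $O(\delta)$. Lemma 2 completes the proof. ■

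## IV. EXAMPLES

### A. Patterns with Many Exponents

For positive integers $d_{ij}$, consider the pattern
$$\{1\}\cup\{t^{2d_{ij}}\theta_i\theta_j:\ 1\le i<j\le n\}.$$
Every $\phi(s)$, $s\in\Gamma$, is an average of the values of $\phi$ at points with $t=1$ and $\theta\in\{\pm1\}^n$. At those points $\mathbf 1-\phi$ is twice a cut vector. So $L$ is the cut cone, which consists of the $\ell_1$-embeddable semimetrics [15]. The exponent vector of each $\theta_i$ is itself a cut vector.

By Theorem 1, the pattern is finitely testable if and only if $(d_{ij})$ is an $\ell_1$-embeddable metric. The choice $d_{ij}=|i-j|$ shows that one indeterminate can occur with arbitrarily many different exponents.

### B. A Strict Improvement of Sato's Test

On $[-1,1]^2$, the polynomial $g_1g_2$ lies in $\mathcal C_1(\{0,2\}^2)$. It is a known hard instance for Putinar certificates [7]. It also lies in no $\mathcal C_m(A_{\rm sq})$.

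Indeed, suppose $g_1g_2=\check\theta^TG\check\theta$ as in Lemma 1, and put $\sigma_{ab}=\check\theta^TG(a,b)\check\theta$ for $a,b\in\{0,1\}$. Then
$$g_1g_2=g_1g_2\sigma_{00}+\theta_1^2g_2\sigma_{10}+g_1\theta_2^2\sigma_{01}+\theta_1^2\theta_2^2\sigma_{11},\qquad\sigma_{00}=\sigma_{10}+\sigma_{01}-\sigma_{11}.$$
The SOS polynomials $\sigma_{10}$ and $\sigma_{11}$ vanish on the edge $\theta_1=1$, so they are divisible by $(1-\theta_1)^2$. Likewise $\sigma_{01}$ and $\sigma_{11}$ are divisible by $(1-\theta_2)^2$. Dividing the first identity by $g_1g_2$ and letting $\theta\to(1,1)$ gives $\sigma_{00}(1,1)=1$. The second identity gives $\sigma_{00}(1,1)=0$, a contradiction.

The cone $\mathcal C_m(A_{\rm sq})$ is closed, since integrating the corresponding four-term expansion of any member over $\Omega$ bounds the matrices $G(a,b)$. Hence, for each $m$, Sato's test rejects $g_1g_2+\varepsilon$ for all small $\varepsilon>0$. Admitting the one extra monomial $\theta_1^2\theta_2^2$ makes all these polynomials accepted at $m=1$.

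### C. The Motzkin Polynomial

The numerical example of [1] is
$$f_{\rm M}=\theta_1^4\theta_2^2+\theta_1^2\theta_2^4-3\theta_1^2\theta_2^2+1\quad\text{on }[-\delta,\delta]^2,\qquad\delta\ge1,$$
whose minimum is $0$. Let $\gamma^{\rm S}_m$ be the supremum of those $\gamma$ with $f_{\rm M}-\gamma\in\mathcal C^{\rm S}_m$. Let $\gamma^*_m$ be the supremum of those $\gamma$ with $f_{\rm M}-\gamma\in\mathcal C_m(A)$ for some finitely testable $A$.

*Theorem 5:* There is an absolute constant $c>0$ such that, for all $\delta\ge1$ and $m\ge4$,
$$\min\Big\{0,\ 1-\frac{\pi^2\delta^2}{(m-1)^2}\Big\}\le\gamma^{\rm S}_m\le\gamma^*_m\le\min\Big\{0,\ 1-\frac{c\,\delta^2}{m^2}\Big\}.$$

*Proof:* The middle inequality is clear.

For the right inequality, let $f_{\rm M}-\gamma\in\mathcal C_m(A)$. Then $\gamma\le0$, so $B=\sqrt{1-\gamma}\ge1$. Take $Q$ as in (7), with $\tau=c_2m/\delta$. We have $\|Q\|=B$ on both coordinate axes, and $\|Q(u)\|\le B+\|u\|^3$ everywhere. Lemma 4, in one and in two variables, gives for $|\beta|\le4$
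$$\|Q_\beta\|\le C\tau^{|\beta|}B\quad\text{if }\beta_1\beta_2=0,\qquad\|Q_\beta\|\le C\tau^{|\beta|}(B+\tau^{-3})\quad\text{in general}.$$

Comparing the coefficients of $u_1^2u_2^2$ in (7) gives
$$-3=\sum_{\beta+\beta'=(2,2)}Q_\beta^TQ_{\beta'}.$$
The term $\beta=(1,1)$ is non-negative. In each of the other eight terms, one of $\beta,\beta'$ has a zero entry. For $\tau\le1$ it follows that
$$3\le8C^2\tau^4B(B+\tau^{-3})\le8C^2\big((B\tau)^2+B\tau\big).$$
So $B\tau$ is bounded below by a positive absolute constant. This is also true for $\tau>1$, since $B\ge1$. The right inequality follows.

For the left inequality, let $n\ge3$ be the largest odd integer with $2n-2\le m$. Then $2n\ge m-1$. Put
$$r=\frac1{\sin(\pi/2n)}\ge2,\qquad\omega(x)=n\arcsin\frac xr,\qquad\omega_3(x)=3\arcsin\frac x2 .$$
We first show that
$$\sin\omega(x)\ge\frac{x(3-x^2)}2\qquad(0\le x\le r). \tag{9}$$

For $x\ge2$ the right side is at most $-1$. On $[0,2]$ it equals $\sin\omega_3(x)$. The functions $\omega$ and $\omega_3$ both vanish at $0$ and both equal $\pi/2$ at $1$. The ratio
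$$\frac{\omega_3'}{\omega'}=\frac3n\sqrt{\frac{r^2-x^2}{4-x^2}}$$
is non-decreasing on $[0,2)$. Hence $0\le\omega_3\le\omega\le\pi/2$ on $[0,1]$, and $\pi/2\le\omega\le\omega_3\le3\pi/2$ on $[1,2]$. This proves (9).

Let $\lambda=\max\{1,\delta/r\}$ and $q(x)=\lambda\sin\omega(x/\lambda)/x$. This is an even polynomial of degree $n-1$. On $[-\delta,\delta]$ it satisfies $x^2q^2\le\lambda^2$ and, by (9), $2q\ge3-x^2$. With $q=q(\theta_1)$, direct expansion gives
$$f_{\rm M}+\lambda^2-1=\theta_1^2(\theta_2^2-q)^2+(\lambda^2-\theta_1^2q^2)+\theta_1^2\theta_2^2(\theta_1^2-3+2q).$$

The last two brackets are univariate and non-negative on $[-\delta,\delta]$, of degrees at most $2n$ and $n-1$. By the Markov–Lukács theorem, the right side equals $\sigma_0+g_1\sigma_1$ with SOS polynomials of coordinate degrees at most $2n\le2m$ and $2n-2\le m$, respectively. Lemma 2 gives $\gamma^{\rm S}_m\ge1-\lambda^2$. Finally, $1/r\le\pi/(2n)\le\pi/(m-1)$. ■

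Thus Sato's test finds the exact minimum once $m\ge\pi\delta+1$, while no finitely testable pattern does so for $4\le m<\sqrt c\,\delta$. At fixed $m$, the error grows quadratically in $\delta$. This explains the deterioration with $\delta$ reported in [1, Tables I–III]. Since $c$ is not explicit, the theorem does not verify individual entries of those tables.

## V. CONCLUSIONS

For hyper-rectangles centered at the origin, a monomial parameter dependence has an exact finite test if and only if the linear system (2) has a non-negative solution. This class is much larger than the pattern used in [1], and it contains strictly stronger positivity tests. For fixed $k$, however, all of them are dominated by Schmüdgen certificates of proportional degree. For a fixed non-SOS polynomial, their size parameter must therefore grow at least linearly with the width of the cube. Sato's test already has this order for the Motzkin polynomial and for positive polynomials with positive definite leading form. We have not determined the best constant $c_k$ in Theorem 3, nor whether it can be chosen independently of $k$.

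## REFERENCES

[1] M. Sato, "Parameter-Dependent Slack Variable Approach for Positivity Check of Polynomials over Hyper-Rectangle," *Proc. ACC*, 2009.

[2] D. Peaucelle and M. Sato, "LMI Tests for Positive Definite Polynomials: Slack Variable Approach," *IEEE Trans. Automatic Control*, Vol. 54, 2009.

[3] A. D. Rikun, "A Convex Envelope Formula for Multilinear Functions," *J. Global Optimization*, Vol. 10, 1997.

[4] G. Averkov, B. Peters, and S. Sager, "Sparse Convex Relaxations in Polynomial Optimization," arXiv:2403.03560, 2024.

[5] P. Gahinet, P. Apkarian, and M. Chilali, "Affine Parameter-Dependent Lyapunov Functions and Real Parametric Uncertainty," *IEEE Trans. Automatic Control*, Vol. 41, 1996.

[6] G. Stengle, "Complexity Estimates for the Schmüdgen Positivstellensatz," *J. Complexity*, Vol. 12, 1996.

[7] L. Baldi and L. Slot, "Degree Bounds for Putinar's Positivstellensatz on the Hypercube," *SIAM J. Applied Algebra and Geometry*, Vol. 8, 2024.

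[8] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera, "Optimal Degree Bounds for Sum-of-Squares Representations," arXiv:2610.24638, 2026.

[9] K. Schmüdgen, "The K-Moment Problem for Compact Semi-Algebraic Sets," *Math. Annalen*, Vol. 289, 1991.

[10] V. Powers and B. Reznick, "Polynomials That Are Positive on an Interval," *Trans. AMS*, Vol. 352, 2000.

[11] C. Berg, J. P. R. Christensen, and P. Ressel, *Harmonic Analysis on Semigroups*, Springer, 1984.

[12] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[13] B. Reznick, "Uniform Denominators in Hilbert's Seventeenth Problem," *Math. Zeitschrift*, Vol. 220, 1995.

[14] C. Scheiderer, "Sums of Squares on Real Algebraic Surfaces," *Manuscripta Mathematica*, Vol. 119, 2006.

[15] M. M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, 1997.
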